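# How Many Hierarchies Does a Differentially Private Histogram Need?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A regular hierarchy of noisy counts over $n\times\cdots\times n$ bins answers $d$-dimensional range queries with mean squared error (MSE) about $n^{d-1}$. We ask what $k$ hierarchies can achieve together. The hierarchies are fixed independently of the data, but their node shapes and privacy budgets are arbitrary, and least-squares constrained inference is applied across all of them. In two dimensions, the optimal MSE is $n^{1/k}/\epsilon^2$ up to a factor polynomial in $k$. In every fixed dimension $d\ge2$, the optimal exponent of $n$ for one hierarchy is $d-1$. For two hierarchies it is $4/3$ when $d=3$ and $d-2$ when $d\geq4$. For all $d\ge2$ and $k$, we determine the exponent to within an absolute constant factor. It follows that, in fixed dimension, $\Theta((\log n/\log\log n)^{d-1})$ hierarchies are necessary and sufficient for polylogarithmic error.

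## 1. INTRODUCTION

A hierarchical method publishes a histogram by adding noise to the counts in a tree of nested regions. Constrained inference then reconciles the noisy counts [7]. In one dimension this gives polylogarithmic error for range queries. Qardaji, Yang and Li [14] observed that most of the gain disappears in higher dimensions. For a regular tree of hypercubes over $N=n^d$ bins, they found an MSE of about $N^{(d-1)/d}$.

Polylogarithmic error is nevertheless achievable in every fixed dimension, by wavelets [18] or by a product of binary trees. Such a product is no longer one hierarchy. It is a union of about $\log^{d-1}n$ of them.

We study what lies between these two cases. The number of hierarchies is a natural resource. One hierarchy admits inference by two passes over a tree. Two still have a totally unimodular incidence matrix [15], which allows consistent rounding to integers.

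The difficulty is in the lower bounds. Nodes need not be boxes, or even connected. Moreover, inference can subtract counts in one tree from counts in another, so it may answer a query well that no single tree answers well. It is therefore not enough to count the nodes that cover a query.

Our results for this class of methods, defined in Section 2, are in Table 1.

| Dimension | Hierarchies | Optimal $\epsilon^2\cdot$MSE | Proposition |
|---|---|---|---|
| $2$ | any $k$ | between $\Omega(k^{-9}n^{1/k})$ and $O(k^6n^{1/k})$ | 3, 5 |
| fixed $d\ge 2$ | $1$ | $\Theta(n^{d-1})$ | 7 |
| $3$ | $2$ | $n^{4/3}$, up to logarithmic factors | 9 |
| fixed $d\ge4$ | $2$ | $n^{d-2}$, up to logarithmic factors | 9 |
| any $d\ge2$ | any $k$ | $N^{\Theta(k^{-1/(d-1)})}$, up to factors $2^{O(d)}k^6$ | 6, 10 |

Table 1: Error of the best data-independent hierarchies with constrained inference.

The first row is our main result. The second shows that the barrier found in [14] holds for every tree shape, budget allocation and use of constrained inference. For $d\ge3$ and $k\ge3$ we do not obtain the exact exponent.

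Section 2 defines the problem, and Section 3 reduces hierarchies to partitions. Section 4 treats two dimensions and Section 5 higher dimensions. Sections 6 and 7 discuss related work and conclude.

## 2. PROBLEM DEFINITION

### 2.1 Differential Privacy

Two datasets are neighbors if they differ by the presence of one tuple. A mechanism is $\epsilon$-differentially private if moving to a neighbor changes the probability of any event by a factor of at most $e^\epsilon$. Suppose that we count the tuples in several sets $v$ of bins, with weights $w_v>0$ satisfying

$$\sum_{v\ni x}w_v\le1\quad\text{for every bin }x.\tag{1}$$

Adding independent noise $\mathsf{Lap}(1/(w_v\epsilon))$ to each count is then $\epsilon$-differentially private [5]. As in [14], we write $\mathsf{V_u}=2/\epsilon^2$.

### 2.2 Forest Methods

The bins form the grid $[n]^d$, with $n,d\ge2$ and $N=n^d$. A *hierarchy* is a finite rooted tree whose nodes are sets of bins, in which the children of each node are disjoint subsets of it. A *$k$-forest method* fixes $k$ hierarchies, independently of the data, and measures some of their nodes with weights satisfying (1).

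Constrained inference is weighted least squares over all the measurements. It gives the unbiased linear estimate of least variance. For a linear query $f$, that variance is $\mathsf{V_u}\cdot\mathrm{cost}(f)$, where

$$\mathrm{cost}(f)=\min\Big\{\sum_v c_v^2/w_v^2\ :\ \sum_v c_v\mathbf 1_v=f\Big\}.$$

Let $V$ be the average cost of all range queries (boxes of bins), so the MSE is $V\cdot\mathsf{V_u}$. Let $V_k(n,d)$ be the infimum of $V$ over $k$-forest methods. It is nonincreasing in $k$.

We may assume that $V$ is finite. Then the measured nodes span $\mathbb R^N$, and cost is a positive definite quadratic form. Also $V\ge1$. Indeed, at a bin $x$ inside a query we have $\sum_{v\ni x}c_v=1$, and Cauchy–Schwarz and (1) show that the query costs at least 1.

## 3. FROM HIERARCHIES TO BLOCKS

Fix a $k$-forest method. We test it on a cube $\Omega$ of side $n_0\le n/2$ with $T$ *tilings* $\mathcal R_s$. Each tiling partitions $\Omega$ into $m$ boxes of the same size $A$, so $|\Omega|=mA$. Let $R_s(x)$ be the box of $\mathcal R_s$ that contains $x$.

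**PROPOSITION 1.** *The cube and its tilings can be translated inside the domain so that*

$$\sum_s\sum_{R\in\mathcal R_s}\mathrm{cost}(\mathbf 1_R)\le4^dTmV.\tag{2}$$

PROOF. For $0\le a\le n$, let $p_a$ be the indicator of $\{1,\dots,a\}$ minus the average of these $n+1$ indicators. The one-dimensional ranges are the vectors $p_b-p_a$ with $a<b$, and

$$\sum_{a<b}(p_b-p_a)(p_b-p_a)^\top=(n+1)\sum_ap_ap_a^\top.$$

Taking tensor powers shows that $V$ equals $(2(n+1)/n)^d$ times the average cost of the corner vectors $p_{a_1}\otimes\cdots\otimes p_{a_d}$. That average is thus at most $2^{-d}V$.

Translate $\Omega$ uniformly at random. Each corner of a box is uniform on at least a $2^{-d}$ fraction of all corners, so its expected cost is at most $V$. A box is a signed sum of $2^d$ corner vectors, so its expected cost is at most $4^dV$. Some translation attains this bound on average over the boxes. □

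We always use such a translation.

**Blocks.** For each hierarchy, order the bins depth-first, so that every node is an interval. Given an integer $B\ge1$, cut each order into $M=\lceil N/B\rceil$ consecutive *blocks* of size $B$, the last possibly shorter. Blocks of different hierarchies count as distinct. Let $\beta_i(x)$ be the block of hierarchy $i$ containing $x$.

The *core* of a node $v$ is the union of the full-size blocks of its hierarchy that it contains. The rest of $v$ is its *fringe* $v'$, which lies in at most two blocks.

Fix a tiling, and suppress $s$. Let $c_v\in\mathbb R^{\mathcal R}$ list the optimal coefficients of node $v$ for all the boxes. Let $\phi(\beta)$ be the sum of $c_v$ over the nodes in the hierarchy of $\beta$ whose core contains $\beta$. Writing $e_R$ for the standard basis vectors, every $x\in\Omega$ satisfies

$$e_{R(x)}=u(x)+\sum_{v:\,x\in v'}c_v,\qquad u(x)=\sum_{i=1}^k\phi(\beta_i(x)).\tag{3}$$

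Call $x\in\Omega$ *good* if $\|u(x)-e_{R(x)}\|^2<1/2$ for each of the $T$ tilings.

**PROPOSITION 2.** *Either $V>A/(8\cdot4^dT)$, or there is a block size $B\le N$ for which at least half of $\Omega$ is good and*

$$M\le32\cdot4^d\,TV\,N/A.\tag{4}$$

PROOF. If the first alternative fails, take $B=\lfloor A/(8\cdot4^dTV)\rfloor\ge1$. Then $M\le2N/B$ gives (4). By (3), Cauchy–Schwarz and (1), each tiling satisfies

$$\sum_{x\in\Omega}\|u(x)-e_{R(x)}\|^2\le\sum_v|v'|\,\frac{\|c_v\|^2}{w_v^2}\le2B\sum_R\mathrm{cost}(\mathbf 1_R).$$

By (2), the total over all tilings is at most $|\Omega|/4$. Markov's inequality finishes the proof. □

In each application, the first alternative already implies the lower bound we want. We therefore consider only the second.

## 4. THE TWO-DIMENSIONAL CASE

### 4.1 A Fan of Hierarchies

For upper bounds, pad the side length to $2^L<2n$. The grid of *resolution* $s\in\{0,\dots,L\}^d$ cuts axis $i$ into $2^{s_i}$ equal parts. Write $|s|=\sum_is_i$. We use three standard facts:

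- A range query is a disjoint union of grid cells, with at most $2^d$ of each resolution.
- If $\lambda\ge s$ coordinatewise, a cell of resolution $s$ is a union of $2^{|\lambda|-|s|}$ cells of resolution $\lambda$.
- A nondecreasing sequence of resolutions defines a hierarchy.

**PROPOSITION 3.** *In two dimensions, some $k$-forest method answers every range query with cost $O(k^6n^{1/k})$, with an absolute implied constant.*

PROOF. For $0\le h\le2L$ and $0\le t\le k$, put

$$\ell_h=L-|h-L|,\qquad a_t(h)=\max(0,h-L)+t\ell_h/k.$$

Both $a_t(h)$ and $h-a_t(h)$ are nondecreasing and 1-Lipschitz in $h$, with values in $[0,L]$. For $t=1,\dots,k$, give level $h$ of hierarchy $t$ the resolution

$$\lambda^t(h)=\big(\lfloor a_t(h)\rfloor,\ \lfloor h-a_{t-1}(h)\rfloor\big).$$

Then $|\lambda^t(h)|\le h+\ell_h/k$.

Consider a resolution $s$, and let $h'=|s|$. Choose $t$ with $a_{t-1}(h')\le s_1\le a_t(h')$, and set

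$$g=\big\lfloor\min\{a_t(h')-s_1,\ s_1-a_{t-1}(h')\}\big\rfloor,\qquad h=h'-g.$$

The Lipschitz property gives $\lambda^t(h)\ge s$. We answer each cell of resolution $s$ from this level, using at most $2^{\ell_h/k-g}$ nodes.

Each triple $(t,h,g)$ arises from at most two resolutions. Summing over $g$, a query uses at most $16\cdot2^{\ell_h/k}$ nodes from level $h$ of hierarchy $t$. These nodes are disjoint, so each has coefficient 1.

Following the cube-root rule of [4, 14], give this level weight $2^{\ell_h/(3k)}/W$, where

$$W=k\sum_h2^{\ell_h/(3k)}\le9k^2\,2^{L/(3k)}.$$

Then (1) holds, and the cost is at most $16W^3=O(k^6n^{1/k})$. □

### 4.2 A Merging Argument

For the lower bound we use $k+1$ tilings. If each tiling had to be answered by a single hierarchy, two of them would share a hierarchy, and that hierarchy would need many blocks. Constrained inference invalidates this premise.

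Instead, we let each tiling merge the hierarchies that jointly answer it, separately at each bin. Eventually some group holds more tilings than hierarchies.

**PROPOSITION 4.** *Let $\mathcal R_0,\dots,\mathcal R_k$ each partition a finite set $\Omega$ into $m$ boxes of size $A$. Suppose that any $j+1$ boxes from different partitions have at most $Aq^{-j}$ common elements.*

*Let $\pi_1,\dots,\pi_k$ each partition $\Omega$ into at most $M$ blocks, where $M\ge m$. Suppose that a set $X\subseteq\Omega$ with $|X|\ge|\Omega|/2$ has the following property.*

*(∗) If $Y\subseteq X$ has at most one element in each box of some $\mathcal R_s$, then $Y$ meets at least $|Y|/2$ blocks, counted over all the $\pi_i$.*

*Then $M\ge qm/(2500k^8)$.*

PROOF. Put $\gamma=1/(2k)$, $\theta=1/(25k^3)$ and $\zeta=\gamma\theta$. We must show that $M\ge\zeta^2qm$. Since $M\geq m$, we may assume that $\zeta q\ge1$.

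*Pieces.* A piece is a set $S\subseteq X$ together with a nonempty set $I(S)\subseteq[k]$, a set $J(S)\subseteq\{0,\dots,k\}$, and a probability $p(S)>0$. It lies in one block of $\pi_i$ for each $i\in I(S)$, and in one box of $\mathcal R_s$ for each $s\in J(S)$. Pieces never change after they are created.

We run rounds $s=0,\dots,k$, and discard some elements in each. Before round $s$, every remaining element $x$ holds a list $\mathcal L(x)$ of pieces containing it. The $I$-sets in the list partition $[k]$, and the $J$-sets, which may be empty, partition $\{0,\dots,s-1\}$.

The initial pieces are the nonempty sets $\beta\cap X$ with $\beta\in\pi_i$. They have $I=\{i\}$, $J=\emptyset$ and $p=\theta m/M$. Each $x\in X$ starts with the $k$ pieces containing it.

*Round $s$.* Start with $Z$ equal to the set of remaining elements. For $R\in\mathcal R_s$ and a nonempty set $\mathcal B$ of pieces, let

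$$Z(R,\mathcal B)=\{x\in Z\cap R:\ \mathcal B\subseteq\mathcal L(x)\}.$$

Repeat the following while some pair satisfies

$$|Z(R,\mathcal B)|\ge A\prod_{S\in\mathcal B}\gamma p(S).\tag{5}$$

Create the piece $S'=Z(R,\mathcal B)$, with

$$I(S')=\bigcup_{S\in\mathcal B}I(S),\qquad J(S')=\{s\}\cup\bigcup_{S\in\mathcal B}J(S),\qquad p(S')=\frac{\theta|S'|}{A}.$$

Replace $\mathcal B$ by $S'$ in the lists of the elements of $S'$, and remove those elements from $Z$. When no pair satisfies (5), discard the elements still in $Z$.

The pieces created in one round are disjoint, so they satisfy $\sum_S|I(S)|p(S)\le k\theta m$. The initial pieces satisfy the same bound.

*Few elements are discarded.* Let $Z$ be the set discarded in round $s$. Sample each piece created before this round independently, with probability $p(S)$. Say that $x\in Z$ *survives* if its whole list is sampled. For $R\in\mathcal R_s$ with $z=|Z\cap R|>0$, define

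$$F=\sum_{x\in Z\cap R}\frac{\mathbf 1[x\text{ survives}]}{\prod_{S\in\mathcal L(x)}p(S)}.$$

Then $\mathbb EF=z$. Group pairs of elements by the intersection of their lists. Since (5) fails for every pair $(R,\mathcal B)$,

$$\mathbb EF^2\le z^2+\sum_{x\in Z\cap R}\ \sum_{\emptyset\ne\mathcal B\subseteq\mathcal L(x)}\frac{|Z(R,\mathcal B)|}{\prod_{S\in\mathcal B}p(S)}\le z^2+zA\big((1+\gamma)^k-1\big)\le2zA.$$

Thus $R$ contains a survivor with probability at least $(\mathbb EF)^2/\mathbb EF^2\ge z/(2A)$.

Form $Y$ by choosing one survivor from each box that has one. Then $\mathbb E|Y|\ge|Z|/(2A)$. On the other hand, $Y$ meets at most $\sum_{S\text{ sampled}}|I(S)|$ blocks, so (∗) gives $\mathbb E|Y|\le2(s+1)k\theta m$. Hence $|Z|\le4(s+1)k\theta|\Omega|$.

Over all rounds, we discard at most $2k(k+1)(k+2)\theta|\Omega|<|\Omega|/2$ elements. Some element therefore remains at the end.

*A piece with more tilings than partitions.* By (5) and induction, every piece satisfies

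$$\gamma p(S)\ge\zeta^{|I(S)|+|J(S)|}(m/M)^{|I(S)|}.$$

In the final list of a remaining element, the $I$-sets have total size $k$ and the $J$-sets have total size $k+1$. So some piece $S$ in the list has $j\ge i\ge1$, where $i=|I(S)|$ and $j=|J(S)|-1$. This piece is not initial, and it lies in $j+1$ boxes from different partitions. Therefore

$$q^{-j}\ge\frac{|S|}A=\frac{\gamma p(S)}\zeta\ge\zeta^{i+j}(m/M)^i.$$

It follows that $(\zeta m/M)^i\le(\zeta q)^{-j}\le(\zeta q)^{-i}$, and so $M\ge\zeta^2qm$. □

### 4.3 The Fan Is Optimal

**PROPOSITION 5.** *For all $n$ and $k$, we have $V_k(n,2)=\Omega(k^{-9}n^{1/k})$, with an absolute implied constant.*

PROOF. Let $q=\lfloor(n/2)^{1/k}\rfloor\ge n^{1/k}/4$. If $q\le k$, the claim follows from $V\ge1$. Otherwise take $n_0=q^k$, so that $n<2(q+1)^k<6n_0$.

For $s=0,\dots,k$, tile $\Omega$ by boxes of shape $q^s\times q^{k-s}$. Then $A=m=q^k$, and the intersection hypothesis of Proposition 4 holds. Apply Proposition 2, and let $X$ be the set of good bins.

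We verify (∗). Suppose $Y\subseteq X$ has at most one bin in each box of a tiling. Let $P$ be the $Y\times Y$ matrix whose $(y,y')$ entry is the $R(y')$-coordinate of $u(y)$. Because the bins are good, $\|\mathrm{Id}-P\|_F^2\le|Y|/2$. Also $\|\mathrm{Id}-P\|_F^2\ge\dim\ker P$, so $P$ has rank at least $|Y|/2$. By (3), its rank is at most the number of blocks that meet $Y$. This proves (∗).

By (4), each hierarchy has at most $CkVm$ blocks, for an absolute constant $C\ge1$. Proposition 4 gives $CkVm\ge qm/(2500k^8)$. □

For each fixed $k$, the optimal planar MSE is thus $\Theta(n^{1/k})\,\mathsf{V_u}$, with no logarithmic factor.

## 5. THE EFFECT OF DIMENSIONALITY

We first extend the construction.

**PROPOSITION 6.** *Let $j=\lfloor k^{1/(d-1)}\rfloor$. For an absolute constant $C$,*

$$V_k(n,d)\le C^dk^6n^{(d-1)/j}.$$

PROOF. Let $b=\lceil n^{1/j}\rceil$. On each of the last $d-2$ axes, use aligned intervals of lengths $1,b,\dots,b^{j-1}$. A range is a disjoint union of at most $2bj$ of these.

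For each of the $j^{d-2}$ choices of lengths, take the product of the resulting cells with each of the $j$ planar hierarchies of Proposition 3. Divide the planar weights by $j^{d-2}$. This gives $j^{d-1}\le k$ hierarchies, and every query costs at most

$$(2bj)^{d-2}j^{2(d-2)}\cdot O(j^6n^{1/j}).$$

Now use $b\le2n^{1/j}$ and $j^{3d}\le k^6$. □

### 5.1 One Hierarchy

**PROPOSITION 7.** *For fixed $d$, $V_1(n,d)=\Theta(n^{d-1})$.*

PROOF. Proposition 6 gives the upper bound. For the lower bound, take $n_0=\lfloor n/2\rfloor$ and the $d$ tilings by slabs of thickness one, so $A=n_0^{d-1}$.

Two good bins in the same block have the same vector $u$ for every tiling. Distinct basis vectors are $\sqrt2$ apart, so the two bins share all $d$ slabs and must coincide. Hence $M\ge|\Omega|/2$, and (4) gives $V=\Omega(A)$. □

### 5.2 Two Hierarchies

With two hierarchies, we can show that at most good bins, one of the two blocks nearly determines the box containing the bin. We adapt the matrix-norm argument for two-query locally decodable codes (see [1]), using the following inequality.

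**FACT 8** ([17, Theorem 4.1.1]). *Let $H_R$ be real $M\times M$ matrices, and let $g_R$ be independent standard normal variables. Then*

$$\mathbb E\Big\|\sum_Rg_RH_R\Big\|\le\sqrt{2\sigma^2\ln(2M)},$$

*where $\sigma^2=\max\{\|\sum_RH_RH_R^\top\|,\|\sum_RH_R^\top H_R\|\}$.*

**PROPOSITION 9.** *Let $\alpha_3=4/3$, and let $\alpha_d=d-2$ for $d\ge4$. For fixed $d\ge3$, $V_2(n,d)$ equals $n^{\alpha_d}$ up to factors $(\log n)^{O(1)}$.*

PROOF. *Upper bound.* It suffices to give two nondecreasing sequences of $O(L)$ resolutions such that every $s$ is below some member $\lambda$ with $|\lambda|-|s|\le\alpha_dL$. Equal weights then give the bound. Below, all coordinates are capped at $L$ and rounded down, and we take $h=|s|$.

For $d=4$, use $(h,h,h/2,h/2)$ and $(h/2,h/2,h,h)$. One of them is above $s$, because $s_3+s_4\le h/2$ or $s_1+s_2\le h/2$. Their sums are at most $h+2L$. For $d>4$, apply this to the first four axes and use resolution $L$ on the others.

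For $d=3$, let $a=\max(h,2h-L)/3$, and use $(h,h,a)$ and $(h-a,h-a,h)$. One of them is above $s$, because $s_3\le a$ or $s_1+s_2\le h-a$. Their sums exceed $h$ by at most $4h/3$ when $h\le L$, and by at most $(5L-h)/3$ when $h\ge L$.

*Choice of tilings.* For the lower bound we need $n_0=\Theta(n)$ and $T=O(1)$ tilings with the following property, for some $Q=\Theta(n^{\alpha_d})$. In every two-coloring of the tilings, there is a color such that any choice of one box from each tiling of that color has at most $A/Q$ common bins.

For $d\ge4$, take one tiling for each pair of axes. Its boxes have side 1 on those axes and side $n_0$ on the others. If no red pair contains some axis, then all pairs containing that axis are blue, and these touch every axis. So one color touches every axis, and $Q=A=n_0^{d-2}$ works.

For $d=3$, take $n_0=q^3$. For each permutation $s$ of $(3,0,0)$ or $(2,1,0)$, cut axis $i$ into $q^{s_i}$ parts, so that $A=q^6$. By symmetry, assume that $(3,0,0)$ and $(0,3,0)$ are both red. Either some red vector has $s_3\ge1$, or $(0,0,3)$, $(2,0,1)$ and $(0,2,1)$ are all blue. In both cases, the coordinatewise maximum of one color has sum at least 7. The intersection then has at most $q^2$ bins, so $Q=q^4$ works.

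*Heavy boxes.* Apply Proposition 2, and let $K=C_d\ln(2N)$ for a large constant $C_d$. Call $R$ *heavy* for a block $\beta$ if $|R\cap\beta|\ge B/K$. Fix a tiling. Let $Y$ be the set of good bins whose box is heavy for neither of their two blocks.

Define matrices, with rows and columns indexed by the blocks of the two hierarchies, by

$$H_R(\beta,\beta')=|\beta\cap\beta'\cap R\cap Y|.$$

Each $H_R$ has row and column sums at most $B/K$, and $\sum_RH_R$ has row and column sums at most $B$. The two symmetric matrices in Fact 8 therefore have row sums at most $B^2/K$. So $\sigma^2\le B^2/K$.

For a good bin $x$ and a standard normal vector $g\in\mathbb R^{\mathcal R}$, Gaussian integration by parts gives

$$\mathbb E\big[g_{R(x)}\sin\langle g,u(x)\rangle\big]=u(x)_{R(x)}\,e^{-\|u(x)\|^2/2}\ge(1-2^{-1/2})\,e^{-(1+2^{-1/2})^2/2}>\frac1{20}.$$

By (3), the sum $\sum_{x\in Y}g_{R(x)}e^{\mathrm i\langle g,u(x)\rangle}$ is the bilinear form of $\sum_Rg_RH_R$ evaluated on two vectors with entries $e^{\mathrm i\langle g,\phi(\beta)\rangle}$. Each vector has norm $\sqrt M$. Fact 8 and $M\le2N/B$ now yield

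$$|Y|\le20M\sqrt{2B^2\ln(2M)/K}\le40N\sqrt{2/C_d}\le\frac{|\Omega|}{4T}.$$

*Counting.* At least $|\Omega|/4$ good bins avoid these sets $Y$ for all tilings. At such a bin, color each tiling by a hierarchy whose block has the bin's box as a heavy box. Then the bin lies in an intersection of at most $A/Q$ bins, formed by boxes that are all heavy for one block.

A block has at most $K$ heavy boxes in each tiling. Hence

$$|\Omega|/4\le2M(1+K)^TA/Q.$$

With (4), this gives $V=\Omega(Q/\log^Tn)$. □

### 5.3 Any Number of Hierarchies

**PROPOSITION 10.** *For an absolute constant $C$ and all $n,d,k$,*

$$V_k(n,d)\ge C^{-d}k^{-6}\,n^{(d-1)/(44k^{1/(d-1)})}.$$

PROOF. Let $r=d-1$, and take $n_0=2^L$ with $n/4<n_0\le n/2$. Put

$$\rho=\frac{r(L+1)}{11k^{1/r}}-r,\qquad Q=2^{\rho/2}.$$

Since $\sqrt Q\ge2^{-r}n^{r/(44k^{1/r})}$, it suffices to prove that $V\ge\sqrt Q/(64\cdot16^d(k+1)^6)$. We may assume that $\rho\ge0$, because $V\ge1$.

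*Choice of tilings.* At least $(L+1)^r/d\ge((L+1)/2)^r$ resolutions of $\Omega$ share the same sum. Among these, an $\ell_1$-ball of radius $\rho$ contains at most

$$2^r\binom{\lfloor\rho\rfloor+r}{r}\le\Big(\frac{2e(\rho+r)}r\Big)^r<\frac1k\Big(\frac{L+1}2\Big)^r.$$

So we can greedily choose $k+1$ of them at pairwise distance more than $\rho$. Their boxes have a common size $A$, and two boxes from different tilings share at most $A/Q$ bins.

*Heavy boxes.* This time use large blocks. Set

$$B=4^{d+1}k(k+1)A,\qquad\tau=32\cdot4^d(k+1)^3V.$$

Call $R$ heavy for $\beta$ if $|R\cap\beta|\ge A/\tau$. Fix a tiling, and let $Y$ be the set of bins of $\Omega$ whose box is heavy for none of their $k$ blocks.

Only full-size blocks can have $\phi(\beta)\ne0$, and there are at most $kN/B\le m/(4(k+1))$ of them. Let $\Pi$ project $\mathbb R^{\mathcal R}$ orthogonally onto the complement of the span of the vectors $\phi(\beta)$. Define $y_v\in\mathbb R^{\mathcal R}$ by $y_v(R)=|v'\cap R\cap Y|$. By (3),

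$$|Y|-\frac{|\Omega|}{4(k+1)}\le\sum_{x\in Y}\langle e_{R(x)},\Pi e_{R(x)}\rangle=\sum_v\langle y_v,\Pi c_v\rangle.$$

The inequality holds because each box has $A$ bins and $\operatorname{tr}(\mathrm{Id}-\Pi)\le m/(4(k+1))$.

A fringe lies in two blocks, so $y_v(R)\le2A/\tau$. By (1),

$$\sum_vw_v^2\|y_v\|^2\le\frac{2A}\tau\sum_vw_v^2\,|v'\cap Y|\le\frac{2A|\Omega|}\tau.$$

Cauchy–Schwarz and (2) therefore give

$$\sum_v\langle y_v,\Pi c_v\rangle\le\big(4^d(k+1)mV\cdot2A|\Omega|/\tau\big)^{1/2}=\frac{|\Omega|}{4(k+1)}.$$

Thus $|Y|\le|\Omega|/(2(k+1))$.

*Counting.* At least half of the bins of $\Omega$ avoid all $k+1$ such sets $Y$. By the pigeonhole principle, each of these bins lies in two boxes from different tilings that are heavy for the same block. A block $\beta$ has at most $|\beta|\tau/A$ heavy boxes per tiling, and $\sum_\beta|\beta|^2\le kNB$. Hence

$$\frac{|\Omega|}2\le\binom{k+1}2\frac{kNB\tau^2}{A^2}\cdot\frac AQ.$$

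Substituting $N\le4^d|\Omega|$ gives $Q\le4096\cdot256^d(k+1)^{11}V^2$, as required. □

### 5.4 When Polylogarithmic Error Is Possible

**PROPOSITION 11.** *Fix $d\geq2$, and let $k$ depend on $n$. Then $V_k(n,d)\le(\log n)^{O(1)}$ if and only if $k=\Omega((\log n/\log\log n)^{d-1})$.*

PROOF. For sufficiency, apply Proposition 6 with $\min\{k,\lfloor\log n\rfloor^{d-1}\}$ hierarchies. For necessity, we need only consider $k\le\log^{d-1}n$. Then the factor $k^{-6}$ in Proposition 10 is inverse polylogarithmic, which forces $k^{-1/(d-1)}\log n=O(\log\log n)$. □

## 6. RELATED WORK

Hay et al. [7] introduced constrained inference for hierarchical histograms. Cormode et al. [4] studied quadtrees and budget allocation. Our question comes from the dimension analysis of Qardaji et al. [14], which counts the nodes used in a regular hierarchy. Privelet [18] and HDMM [12] use product strategies and do not limit the number of hierarchies. The exponent in Proposition 6 is the one suggested by multi-level range structures [2]. Our contributions are the lower bounds, the removal of logarithmic factors, and the constructions in Proposition 9.

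In one dimension, the MSE for prefix counts is now known to be $\Theta(\log^3n)$, both for Laplace matrix mechanisms [3] and for all pure private mechanisms [6]. Lebeda, Pagh and Sejer [11] give optimal Gaussian factorizations for the node counts of a complete tree. These results do not address the number of hierarchies.

The closest earlier results are in indexing. Hellerstein et al. [8] prove tradeoffs between redundancy and access overhead for range queries. The final count in Proposition 10 follows their idea of using boxes with small pairwise intersections. Tao [16] treats each constant redundancy in the plane, and Xu and Tirthapura [19] bound the clustering number of a space-filling curve. Those works concern retrieving stored records. They do not cover answers formed by cancellation between different structures.

The planar tilings are the butterfly instance of Pătrașcu [13], who shows that rectangle stabbing with $k$ probes needs space exponent $1+\Omega(1/k)$. Sampling memory cells, as in Proposition 4, is standard in lower bounds for codes and data structures [9, 10]. The ingredient we add is the merging of sampled units from one tiling to the next, which identifies the exponent exactly.

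## 7. CONCLUSION

We determined how the error of data-independent hierarchical methods with least-squares inference depends on the number of hierarchies. The exponent is exact for any number of hierarchies in the plane, and for one or two hierarchies in any dimension. In all these cases, regular grids attain it without inference between trees. Irregular nodes and joint inference therefore cannot improve it.

For $d\ge3$ and $k\ge3$, the exponents in Propositions 6 and 10 differ by a factor of at most 88, and closing this gap remains open. We have not optimized constants, and our lower bounds do not cover data-dependent trees or nonlinear inference.
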